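# On the differential ratio of the greedy algorithm for MIN SET COVER: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bazgan, Monnot, Paschos and Serrière proved that the greedy algorithm for MIN SET COVER, followed by reverse deletion of redundant sets, has differential approximation ratio at least $1.365/\Delta$ on non-trivial instances, provided that the maximum set size $\Delta$ is large enough. We give a short, self-contained counting proof. It assumes only that every element lies in at least two sets, which is part of their definition of a non-trivial instance. It yields the ratio $2/(\Delta+1)$ for every $\Delta$, and hence their theorem for every $\Delta\geqslant 3$. The sharp ratio $2/(\Delta+1)$ is due to Halldórsson and Losievskaja, who obtained it by a reduction from hypergraphs to graphs. Our proof replaces both the reduction and the analysis on graphs by one pigeonhole inequality.

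## 1 Introduction

An instance $I=(\mathcal S,C)$ of MIN SET COVER consists of a ground set $C$ of $n\geqslant1$ elements and a family $\mathcal S=(S_1,\ldots,S_m)$ of sets whose union is $C$. A *cover* is a sub-family whose union is still $C$, and the goal is to find one of minimum size $\operatorname{opt}(I)$. We write $\Delta=\max_i|S_i|$.

The differential approximation ratio (see [4]) locates a solution between the worst solution and the best. Here the worst cover is all of $\mathcal S$, so the ratio of a cover $\mathcal S'$ is

$$
\delta(I,\mathcal S')=\frac{m-|\mathcal S'|}{m-\operatorname{opt}(I)}.
$$

Bazgan, Monnot, Paschos and Serrière [1] studied this ratio for the algorithm SCGREEDY, which builds a cover greedily and then makes it minimal by reverse deletion. Their main result [1, Theorem 1] is the lower bound $1.365/\Delta$, for non-trivial instances and sufficiently large $\Delta$. The proof divides an optimal cover into several sub-families and distinguishes two cases. In each case it applies Jensen's inequality and balances two estimates asymptotically.

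The closest later work is that of Halldórsson and Losievskaja [6] (see also [9]). They obtained the sharp ratio $2/(\Delta+1)$, in the equivalent language of independent sets in hypergraphs. The shortest complete argument that we know from the literature follows their approach and has three stages:

1. The *shrinkage reduction* of [6] transfers the worst-case analysis from hypergraphs to graphs.
2. On a graph, repeated deletion of a vertex of maximum degree leaves an independent set of size at least the Caro–Wei bound $\sum_v 1/(d(v)+1)$. This is due to Griggs [5]; see also Chvátal and McDiarmid [3].
3. That bound is at least $2/(\Delta+1)$ times the independence number. Boppana, Halldórsson and Rawitz [2, Theorem 1] give a short proof.

We did not have the full texts of [6, 9] at hand, so our comparison is with the route just described.

In this note we prove the same sharp bound without any of these stages. Suppose that the algorithm leaves $r$ sets out of its output. We observe that the $t$-th output set, counted from the end, covered at least $t/r$ new elements when it was selected. Summing over $t$ and using $n\leqslant\Delta\operatorname{opt}(I)$ finishes the proof. No earlier result is invoked, and the instance is never modified. There is no induction, case distinction or convexity argument.

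Our contribution is this proof, and its ingredients have precedents. The proof in [1] already attaches a non-redundant element to each output set. It also notes that a set of an optimal cover containing many such elements forces large greedy steps. Bounding a greedy step from below by means of a covering family goes back to Johnson [8] and Lovász [10]. The inequality $n\leqslant\Delta\operatorname{opt}(I)$ is standard and is also used for graphs [2]. The simplification comes from comparing the greedy steps with *the sets that the algorithm leaves out*, in place of an optimal cover. The number of these sets is exactly the numerator of $\delta$.

Throughout [1], unweighted instances are assumed to be *non-trivial*. This means that no set is properly contained in another, and that

> **(H)** every element of $C$ belongs to at least two sets of $\mathcal S$.

We need only (H). It implies $\operatorname{opt}(I)<m$, so that $\delta$ is well defined. Remark 1 shows that (H) cannot be dropped, either here or in [1].

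## 2 The greedy algorithm for MIN SET COVER

The algorithm SCGREEDY of [1] can be stated as follows.

1. While some element is uncovered, select a set containing the largest number of uncovered elements, breaking ties arbitrarily. Call this number the *gain* of the selected set.
2. Examine the selected sets from the last to the first. Discard a set if the other selected sets that have not been discarded cover $C$.
3. Output the family $\mathcal S'$ of the sets that were kept.

**Theorem 1.** *On every instance $I$ satisfying (H), and for every way of breaking ties, the output of SCGREEDY satisfies*

$$
\delta(I,\mathcal S')\geqslant\frac{2}{\Delta+1}.
$$

*In particular, $\delta(I,\mathcal S')\geqslant 1.5/\Delta>1.365/\Delta$ when $\Delta\geqslant3$.*

**Proof.** List the output sets as $T_1,\ldots,T_p$ in *reverse* order of selection, and let $g_t\leqslant\Delta$ be the gain of $T_t$. Call the other $r=m-p$ sets *unused*, whether they were discarded or never selected.

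Step 2 kept $T_t$ because some element $c_t\in T_t$ belonged to no other set of the current cover. That cover included all the output sets and, since Step 2 runs backwards, all the sets selected before $T_t$. Therefore:

- (a) $T_t$ is the only output set containing $c_t$. So $c_1,\ldots,c_p$ are distinct and, by (H), each lies in an unused set.
- (b) During Step 1, $c_t$ remains uncovered until $T_t$ is selected.

Consider the moment just before $T_t$ is selected. By (b), the elements $c_1,\ldots,c_t$ are all uncovered. By (a), they lie in the union of the $r$ unused sets. By the greedy rule, no set contains more than $g_t$ uncovered elements. Hence

$$
t\leqslant r\,g_t\qquad(t=1,\ldots,p). \tag{1}
$$

In particular, $r\geqslant1$ and $p\leqslant r\Delta$. Cut the sequence $g_1,\ldots,g_p$ into consecutive blocks of $r$ terms, the last possibly shorter. There are at most $\Delta$ blocks, and by (1) every term of the $d$-th block is at least $d$. Thus

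$$
\sum_{t=1}^{p}(\Delta-g_t)\leqslant r\sum_{d=1}^{\Delta}(\Delta-d)=r\,\frac{\Delta(\Delta-1)}{2}. \tag{2}
$$

The gains count disjoint sets of elements, so $\sum_t g_t\leqslant n\leqslant\Delta\operatorname{opt}(I)$. The left side of (2) is therefore at least $\Delta\,(p-\operatorname{opt}(I))$, which gives

$$
m-\operatorname{opt}(I)=r+\bigl(p-\operatorname{opt}(I)\bigr)\leqslant r+r\,\frac{\Delta-1}{2}=r\,\frac{\Delta+1}{2}.
$$

Since $\delta(I,\mathcal S')=r/(m-\operatorname{opt}(I))$, the theorem follows. ∎

The rest of this section is not needed for the proof, and only shows that the statement is best possible. Tightness is known, even for graphs [7]. For completeness we check it on the complete bipartite graph minus a perfect matching, written as a set system.

**Proposition 1** (see [6, 7])**.** *For every $\Delta\geqslant2$, there is a non-trivial instance with maximum set size $\Delta$ on which SCGREEDY, with suitable tie-breaking, has differential ratio exactly $2/(\Delta+1)$.*

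**Proof.** Let $C=\{(i,j):0\leqslant i,j\leqslant\Delta,\ i\neq j\}$. Let $\mathcal S$ consist of the rows $A_0,\ldots,A_\Delta$ and the columns $B_0,\ldots,B_\Delta$ of this array. Every set has size $\Delta$ and every element lies in two sets, so the instance is non-trivial. We have $m=2\Delta+2$, and $\operatorname{opt}(I)=\Delta+1$ because the rows partition $C$ into sets of maximum size.

Step 1 may select $A_0,B_0,A_1,B_1,\ldots,A_{\Delta-1},B_{\Delta-1}$ in this order. Indeed, after $k$ pairs have been selected, the uncovered elements are those with $i,j\geqslant k$. Each row or column of index at least $k$ then contains $\Delta-k$ uncovered elements, and the others contain none. As $A_k$ and $B_k$ are disjoint, they may be selected next.

Step 2 discards nothing, since for $k<\Delta$ the set $A_k$ is needed for $(k,\Delta)$ and $B_k$ is needed for $(\Delta,k)$. So $|\mathcal S'|=2\Delta$, and the ratio is $2/(\Delta+1)$. ∎

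**Remark 1.** Without (H), the ratio can be as low as $1/\Delta$ for every $\Delta\geqslant2$. Take pairwise disjoint sets $D_1,\ldots,D_\Delta$ of size $\Delta-1$, and $2\Delta$ further elements $a_i,b_i$. Let $\mathcal S$ consist of the $2\Delta+1$ sets

$$
X_i=D_i\cup\{a_i\},\quad Y_i=D_i\cup\{b_i\}\quad(1\leqslant i\leqslant\Delta),\qquad Z=\{a_1,\ldots,a_\Delta\}.
$$

Step 1 may select all the $X_i$ and then all the $Y_i$, and Step 2 keeps these $2\Delta$ sets. Every cover contains all the $Y_i$ and at least one more set, and $Z$ suffices as that set. Hence $\operatorname{opt}(I)=\Delta+1$ and the ratio is $1/\Delta$.

## 3 Conclusions

Under (H), the analysis of SCGREEDY comes down to inequality (1). The bound $1.365/\Delta$ of [1] holds for every $\Delta\geqslant3$. By Proposition 1 it fails for $\Delta=2$, since $2/3<1.365/2$.

The argument also applies to MAX HYPERGRAPH INDEPENDENT SET. Given a hypergraph of maximum degree $\Delta\geqslant1$ whose edges have at least two vertices, take its edges as the ground set and represent each vertex by the set of edges containing it. Then (H) holds, and independent sets are the complements of covers. Theorem 1 thus gives a direct proof of the result of [6] that greedy deletion, followed by Step 2, finds an independent set of size at least $2/(\Delta+1)$ times the maximum.

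Finally, (1) gives $n\geqslant\sum_{t=1}^{m-r}\lceil t/r\rceil$. The right side is the number of edges in a disjoint union of $r$ cliques, as equal in size as possible, on $m$ vertices. For graphs this is Turán's bound, of which Chvátal and McDiarmid [3] gave an algorithmic proof. The elements $c_t$ supplied by reverse deletion allow the count to be made on the set system itself, which is why no reduction to graphs is needed.
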